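\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Path Kernel Theorem Is a Riemann Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Domingos's theorem says that, as the learning rate tends to zero, a model trained by gradient descent becomes a kernel machine whose kernel is an integral along the training path. The usual proof passes from the algorithm to a differential equation, differentiates the model along the solution, and integrates again. We show that this round trip is unnecessary. By the mean value theorem, the change in the model is exactly a finite sum, and the kernel expansion is the limit of that sum. The proof consists of one equation and one limit, and it includes the passage to zero learning rate, which the original takes for granted. We also give examples showing that the theorem fails if its implicit assumptions are simply dropped.
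\end{abstract}

\section{Introduction}

Although a trained network stores only its weights, its predictions can be written as sums over the training examples. \citet{domingos20} showed that in the limit of small learning rates these sums have the form of a kernel machine, whatever the architecture. His proof has three stages: replace gradient descent by gradient flow, differentiate the prediction along the flow, and integrate the derivative. The first stage is asserted without proof, and the shortest version we know of skips it by stating the theorem for the flow \citep[Theorem 2.2]{guo26}. Our observation is that the classical argument for the first stage, applied to the prediction instead of the weights, already proves the whole theorem. The differential equation and the other two stages can then be discarded. The saving is for the theorem as it was stated, about gradient descent. If the flow is granted in advance, our argument still applies, but it is no shorter than the known one.

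\section{Path Kernels}

Consider a real-valued model $f_w$ with parameters $w \in \mathbb{R}^d$, training data $\{(x_i,y_i^*)\}_{i=1}^m$, and a fixed query $x$. We regard the outputs $y(w) = f_w(x)$ and $y_i(w) = f_w(x_i)$ as functions of the parameters, and take all gradients with respect to $w$. The loss is $L(w) = \sum_i L(y_i^*,y_i(w))$, and $L_i'(w)$ denotes $\partial L/\partial y_i$ at $w$. Starting from $w_0$, gradient descent with learning rate $\epsilon$ makes the updates
\begin{equation}
w_{s+1} - w_s = -\epsilon \nabla L(w_s) = -\epsilon \sum_{i=1}^m L_i'(w_s) \nabla y_i(w_s).
\label{update}
\end{equation}
Each update counts as $\epsilon$ units of time, so training for time $T$ takes $N = \lfloor T/\epsilon \rfloor$ steps and yields the prediction $y(w_N)$.

The theorem speaks of the path taken by the parameters, and \citet{domingos20} assumes that the iterates approach a smooth curve. The first definition below makes this precise, without requiring smoothness. The second recalls his kernel and coefficients, which build on the neural tangent kernel of \citet{jacot18}.

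\begin{definition}
Let $c_\epsilon$ be the piecewise linear curve with vertices $c_\epsilon(s\epsilon) = w_s$. Gradient descent {\em follows the path} $c : [0,T] \to \mathbb{R}^d$ if $c_\epsilon \to c$ uniformly on $[0,T]$ as $\epsilon \to 0$. Such a path is necessarily continuous.
\label{path}
\end{definition}

\begin{definition}
The {\em tangent kernel} at $w$ is $K^g_w(x,x') = \nabla f_w(x) \cdot \nabla f_w(x')$, and the {\em path kernel} of $c$ is $K(x,x') = \int_0^T K^g_{c(t)}(x,x')\,dt$. The {\em coefficient} $a_i$ is the mean of $-L_i'$ along $c$ with the tangent kernel as weight. That is,
\begin{equation}
a_i K(x,x_i) = -\int_0^T L_i'(c(t))\, K^g_{c(t)}(x,x_i)\,dt.
\label{coef}
\end{equation}
If $K(x,x_i) = 0$ the mean is undefined, and $a_i K(x,x_i)$ stands for the right side of (\ref{coef}).
\label{kernel}
\end{definition}

As in the original, the coefficients depend on the query. The integrals are Riemann integrals, and the statement presupposes that they exist, which is automatic in case (i) below. Case (ii) is Domingos's theorem under the assumption with which his proof begins. Case (i) does without that assumption.

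\begin{theorem}
Let the model and the loss be differentiable, and let gradient descent follow the path $c$. Suppose that either
\begin{enumerate}
\item[(i)] $\nabla y$, the $\nabla y_i$ and the $L_i'$ are continuous, or
\item[(ii)] $c$ is a gradient flow, meaning that $c'(t) = -\nabla L(c(t))$ on $[0,T]$.
\end{enumerate}
Then, with $b = y(w_0)$ the prediction of the initial model,
\[ \lim_{\epsilon \to 0} y(w_N) = \sum_{i=1}^m a_i K(x,x_i) + b. \]
\label{main}
\end{theorem}

\begin{proof}
By the mean value theorem, $y(w_{s+1}) - y(w_s) = \nabla y(u_s) \cdot (w_{s+1} - w_s)$ for some $u_s$ on the segment from $w_s$ to $w_{s+1}$. Substitute (\ref{update}) and add up the steps:
\begin{equation}
y(w_N) - b = \sum_{i=1}^m \left[ -\sum_{s=0}^{N-1} \epsilon\, L_i'(w_s)\, \nabla y(u_s) \cdot \nabla y_i(w_s) \right].
\label{sum}
\end{equation}
By Definition~\ref{path}, the distances from $u_s$ and $w_s$ to $c(s\epsilon)$ tend to zero uniformly in $s$. In case (i), the functions in (\ref{sum}) are bounded and uniformly continuous on a compact neighborhood of the path, so moving both points to $c(s\epsilon)$ changes each bracket by $N\epsilon \cdot o(1) = o(1)$. The bracket is now a Riemann sum for (\ref{coef}), apart from a missing last interval shorter than $\epsilon$, and so it tends to $a_i K(x,x_i)$.

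In case (ii), apply the mean value theorem to $y(c(t))$ on each $[s\epsilon,(s+1)\epsilon]$ instead. This gives (\ref{sum}) with $c(N\epsilon)$ in place of $w_N$, and with one point $c(\tau_s)$, $s\epsilon < \tau_s < (s+1)\epsilon$, in place of both $u_s$ and $w_s$. The brackets are then Riemann sums as they stand, and $y(c(N\epsilon))$ and $y(w_N)$ both tend to $y(c(T))$.
\end{proof}

The proof does not rely on any of the following remarks.

\begin{remark}
The theorem contains the fundamental theorem of calculus. Take one parameter and one example, with $w_0 = 0$, $y_1 = w$, $L = -y_1$, and $y = g(w)$ for a differentiable $g$ with Riemann integrable derivative. Then $c(t) = t$, and the conclusion reads $g(T) = \int_0^T g'(t)\,dt + g(0)$. In this special case our proof becomes the textbook one \citep[Theorem 6.21]{rudin76}, from which its method is borrowed.
\label{ftc}
\end{remark}

\begin{remark}
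The convention for $K(x,x_i) = 0$ is needed. Take one parameter and one example, with $w_0 = 1$, $y_1 = w$ and $L = y_1^2/2$, so that $c(t) = e^{-t}$. Let $\mu$ be the mean of $c$ on $[0,T]$, and let $y = (w-\mu)^2/2$. Then $K(x,x_1) = \int_0^T (c-\mu)\,dt = 0$, whereas
\[ \lim_{\epsilon \to 0} y(w_N) - b = -\int_0^T c\,(c-\mu)\,dt = -\int_0^T (c-\mu)^2\,dt < 0. \]
No real number $a_1$ gives the right prediction.
\end{remark}

\begin{remark}
If both (i) and (ii) are dropped, the theorem is false, even when the path is smooth and the kernel is nonzero. For $w = (p,q) \neq 0$ and $r = \|w\|$, let
\[ z = \frac{pq(p-q)(15pq - 2p^2 - q^2)}{r^4}, \qquad h = -p + r^2 \sin\frac{z}{r^2}, \]
and let $h(0) = 0$. The function $h$ is smooth away from the origin. Since $|h+p| \le r^2$, it is also differentiable at the origin, with gradient $(-1,0)$. On the open rays through $(1,0)$, $(1,1)$ and $(0,1)$ we have $z = 0$, and hence $\nabla h = (-1,0) + \nabla z$, where $\nabla z$ is respectively $(0,-2)$, $(3,-3)$ and $(1,0)$. Take one example, with $y = y_1 = h$ and $L = y_1$. For every $\epsilon$, the iterates from the origin are
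\[ (0,0), \quad (\epsilon,0), \quad (2\epsilon,2\epsilon), \quad (0,5\epsilon), \]
and the last of these is stationary. Gradient descent therefore follows the constant path $c = 0$, and $y(w_N) \to 0 = b$. But $a_1 K(x,x_1) = -T$.
\end{remark}

\begin{remark}
Equation~(\ref{sum}) is exact for every $\epsilon$ and $N$, so it can also be used when no limiting path is given. Apply Definition~\ref{kernel} to the iterates themselves, that is, to the step function $t \mapsto w_{\lfloor t/\epsilon \rfloor}$ on $[0,N\epsilon]$. With $\Delta_s = w_{s+1} - w_s$, the error of the resulting kernel machine is
\[ E = y(w_N) - b - \sum_i a_i K(x,x_i) = \sum_{s<N} \bigl(\nabla y(u_s) - \nabla y(w_s)\bigr) \cdot \Delta_s. \]
If (i) holds and the iterates up to time $T$ stay in a fixed closed ball, then $\|\Delta_s\| = O(\epsilon)$, each term is $o(\epsilon)$ uniformly in $s$, and $E \to 0$.

With Lipschitz gradients the training time does not matter. Let $\nabla y$ be $M$-Lipschitz, let $\nabla L$ be $\beta$-Lipschitz, and let $\epsilon\beta \le 1/2$. The mean value theorem gives the standard descent inequality
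\[ L(w_s) - L(w_{s+1}) \ge (1/\epsilon - \beta)\|\Delta_s\|^2 \ge \|\Delta_s\|^2/(2\epsilon). \]
Hence $|E| \le M \sum_s \|\Delta_s\|^2 \le 2M\epsilon\,(L(w_0) - \inf L)$ for every $N$.
\label{finite}
\end{remark}

Adding up the changes in a prediction over the steps of training is not a new idea. It underlies the influence estimates of \citet{pruthi20} and the telescoping model of \citet{jeffares24}. The work closest to ours consists of two finite-step counterparts of Domingos's theorem. \citet[Theorem 2]{courtois22} sum Taylor expansions of a twice continuously differentiable model, obtaining a remainder quadratic in the steps, like the one in Remark~\ref{finite}. \citet[Theorem 3.6]{bell23} integrate the query's gradient along each step, obtaining an exact ensemble of kernel machines on two copies of the input space. They also note that this averaged gradient approaches the ordinary one for small steps. Equation~(\ref{sum}) is the mean value form of their identity. Our contribution is to use it to prove the original limit theorem directly.

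Two other readings of the statement deserve mention. To train indefinitely, apply Theorem~\ref{main} for each $T$ and then let $T \to \infty$, which is the order of limits in the original proof. The formula persists whenever the path and the integrals in it converge. One might also allow the integrals in case (ii) to exist only in Lebesgue's sense. Riemann sums do not cover this, and there we have nothing to add to the original argument. The formula follows by applying to $y(c(t))$ the fact that $F(T) - F(0) = \int_0^T F'$ whenever $F$ is differentiable at every point of $[0,T]$ and $F'$ is Lebesgue integrable \citep[Theorem 7.21]{rudin87}.

\section{Discussion}

The simplification can be seen by writing out the usual proof in full for case (i). One must first show that $c$ is a gradient flow. The standard way is to add up the updates and pass to the limit by uniform continuity, obtaining
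\[ c(t) = w_0 - \int_0^t \nabla L(c(\tau))\,d\tau, \]
as in the proof of the Cauchy--Peano theorem \citep[Chapter 1]{coddington55}. One then differentiates this equation, uses the chain rule to differentiate $y(c(t))$, and integrates the result. But the opening step is just our proof with a coordinate of $w$ in the role of $y$. One use of the mean value theorem lets that step handle the prediction itself, and the three that follow become redundant. In particular, we never need to know that the path has a derivative.

The finite-step results could also be completed to proofs of case (i), by appending the same passage to the limit. The route through \citet{courtois22} would need second derivatives and a bound on the Taylor remainder, and the route through \citet{bell23} would carry an additional integral inside each step. Equation~(\ref{sum}) needs neither. There is little room to go further: by Remark~\ref{ftc}, any proof of the theorem must use or reprove the fundamental theorem of calculus, and ours adds to the textbook proof of that result only a substitution and an appeal to uniform continuity.

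The proof also shows how little of gradient descent is involved. Equation~(\ref{sum}) uses only the fact that each update is a linear combination of the gradients $\nabla y_i$, and not that the loss decreases. A regularizer $R$ acts as one more example, with output $R(w)$ and loss derivative $1$. With minibatches, the $i$th bracket runs over the steps at which example $i$ was drawn. The form of the expansion thus comes from the form of the updates, and what distinguishes one trained model from another lies in the path, which determines both the kernel and the coefficients.

\end{document}
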